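# A Gaussian Limit Law for Long Tandem Fluid Queues with Multi-Scale Capacity Disruptions and Spillback

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a line of identical fluid links with buffer size $\theta$. Independent Poisson incidents lower the capacity of each link from $u_1$ to $u_2$. We determine the flow–density relation asymptotically when incident durations spread over many time scales, in the sense that each octave of durations has bounded severity while the total severity diverges. At mean queue length $\rho$ per link, the flow is
$$u_2+\theta\sigma\left[\varphi\big(\Phi^{-1}(\rho/\theta)\big)+o(1)\right],$$
where $\varphi$ and $\Phi$ are the standard normal density and distribution function. The shape is the same for all such incident laws. The amplitude $\sigma$ is given by a last-passage constant of the law. For sufficiently long lines in this regime, we obtain necessary and sufficient stability conditions that agree to leading order. For Pareto durations of index two, the saturation throughput of $n$ links exceeds $u_2$ by an amount asymptotic to a constant times $(\log n)^{-3/2}$.

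*Keywords*: Fluid queueing model, spillback, stochastic capacity, fundamental diagram, universality.

## 1. Introduction

Transportation and production systems are disrupted for anything from seconds to weeks. When storage is finite, a disruption blocks the links upstream and starves those downstream. Disruptions at different places and on different time scales therefore interact, and average capacity does not determine throughput.

Jin and Amin [1] studied this interaction for two fluid links, one of which has a Markovian capacity. They bounded the throughput from both sides and used the bounds to compare a few major disruptions with many minor ones. We ask what a long line carries when disruptions of all these sizes occur together.

Two lines of work bear on the question. The first expresses flow as a minimum over space-time paths [2, 3] and uses this to approximate the fundamental diagram, that is, flow as a function of density [4, 5]. The second concerns last-passage percolation with heavy tails. Martin [6] gave a sufficient condition for linear growth. Ganguly, Ginsburg and Nam [7] showed that a finite second moment is not enough. Baslingker, Spivak and Virág [8, 9] found the exact condition and determined the shape function up to constants. Estimates up to constants do not identify a limiting shape, and to our knowledge none has been identified for a line with disruptions on many scales.

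Our main result (Theorem 1) is a limit law for the whole fundamental diagram. Its hypothesis resembles that of a central limit theorem: every time scale contributes a bounded amount, and the sum of the contributions diverges. The flow then decreases to $u_2$, and the normalized excess converges to the Gaussian isoperimetric function $I=\varphi\circ\Phi^{-1}$. In particular, the kinematic wave speeds become the quantiles of a normal distribution. The proof consists of a necessary condition and a sufficient condition (Propositions 1 and 2) with the same leading constant.

Section 2 defines the model, and Section 3 proves the limit law. Section 4 applies it to throughput. Section 5 discusses its scope, and Section 6 concludes.

## 2. System model

Links are indexed by integers, and traffic moves from link $k$ to link $k+1$. On each link, independently, incidents start at the times of a Poisson process on $\mathbb R$ of rate $\lambda$, and they have i.i.d. durations $T$. The *incident measure* $\nu$ is $\lambda$ times the law of $T$. Durations are bounded unless stated otherwise. The capacity $U_k(t)$ equals $u_2\ge0$ while some incident is active on link $k$, and equals $u_1=u_2+\Delta>u_2$ otherwise.

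Let $N_k(t)$ be the volume discharged by link $k$ during $[0,t]$, so that its queue is $q_k=q_k(0)+N_{k-1}-N_k$. As in [1], links discharge as much as they can. That is, $N$ is the largest nondecreasing family with $N(0)=0$, $\dot N_k\le U_k$ and $0\le q_k\le\theta$.

Start with $q_k(0)=\rho\in(0,\theta)$ for all $k$. A *path* $\pi$ stays on links and makes finitely many instantaneous steps between adjacent links. Its cost on $[0,t]$ is
$$\int_0^tU_{\pi(s)}(s)\,ds+\rho\,\#\{\text{downstream steps}\}+(\theta-\rho)\,\#\{\text{upstream steps}\}.\tag{1}$$
Then $N_k(t)$ is the infimum of (1) over paths ending at link $k$. Indeed, chaining the constraints bounds any feasible family by this infimum, and the infimum is itself feasible.

Reflecting time and space shows that $N_0(t)$ has the law of $M(t)$, the least cost of a path starting at link 0. If durations are at most $L$, concatenation gives $\mathsf EM(t+L+s)\le\mathsf EM(t)+u_1L+\mathsf EM(s)$. Hence the *fundamental diagram*
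$$J(\rho)=\lim_{t\to\infty}\mathsf EN_0(t)/t$$
exists. By (1), it is concave, symmetric about $\theta/2$, and at least $u_2$.

We also consider the open line of links $1,\dots,n$, in which link 1 has an infinite buffer and a constant inflow $r$. Following [1], the line is *stable* if $\limsup_t t^{-1}\int_0^t\mathsf E|q(s)|\,ds$ is bounded uniformly in the initial queues, where $|q|$ is the total queue. Let $J_{\max}(n)$ be the supremum of the stable inflows.

Let $C_n(s,t)$ be the least cost on $[s,t]$ of a path in $\{1,\dots,n\}$, with $\rho=\theta/2$. It is superadditive. The *saturation throughput* $J_n=\lim_t\mathsf EC_n(0,t)/t$ is the mean output rate when link 1 never empties.

**Lemma 1.** *For bounded durations, $J_{\max}(n)=J_n\ge J(\theta/2)$. If $n\ge2\Delta t/\theta+1$, then $tJ_n$ is at most the expected least cost of a path on $[0,t]$ from link 0 to link 0.*

*Proof.* Apply the path formula to the open line, where a path may also enter from the source. Up to an error $O(n\theta)$, it gives
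$$|q(t)|=\max\Big\{\max_{0\le s\le t}\,[r(t-s)-C_n(s,t)],\ \ q_1(0)+rt-C_n(0,t)\Big\}.$$
If $r>J_n$, the mean grows linearly. If $r<J_n$, cut time into long blocks. The block costs are bounded and 1-dependent, and their mean exceeds the inflow per block. By Hoeffding's inequality, the first term has bounded mean, and the mean positive part of the second tends to zero. Thus $J_{\max}(n)=J_n$.

Confining paths can only raise their cost, so $J_n\ge J(\theta/2)$. Finally, a closed path that costs no more than staying put remains within $\Delta t/\theta$ links of its start. Such paths can be concatenated inside the line. ∎

We use two measures of the size of $\nu$. The first is the *severity*
$$S(\nu)=\sum_{k\in\mathbb Z}b_k,\qquad b_k=\big(4^k\,\nu([2^k,2^{k+1}))\big)^{2/3}.$$
We call $[2^k,2^{k+1})$ the $k$-th *octave*.

For the second, give each incident on link $k$ a uniform position $x\in[k,k+1)$. The incidents $(s,x,T)$ then form a Poisson process of intensity $ds\,dx\,\nu(dT)$. A *chain* is a finite set of incidents starting during $(0,t)$. Its weight $W$ is the sum of their durations. Its energy is $\mathcal E=\frac12\int\dot x^2$, where $x(\cdot)$ is the polygon from $(0,0)$ to $(t,0)$ through their starting points. Put
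$$Z_a(t)=\max_{\text{chains}}(aW-\mathcal E),\qquad g(\nu)=\lim_{t\to\infty}\frac{\mathsf EZ_1(t)}t=\sup_t\frac{\mathsf EZ_1(t)}t.$$
The limit exists by superadditivity. Optimization problems of this form appear in [10, 11].

**Assumption 1.** The constants $u_1,u_2,\theta$ and $A<\infty$ are fixed. The measure $\nu$ runs through a sequence, each member of which is supported on a bounded interval $[1,T_{\max}]$. Moreover,
$$\nu([t,\infty))\le A/t^2\quad\text{for all }t\ge1,\qquad S(\nu)\to\infty.$$

Thus $b_k\le A^{2/3}$ for every octave. No regularity of the duration law is required.

## 3. Stability conditions and the limit law

Let $I(r)=\varphi(\Phi^{-1}(r))$ on $[0,1]$. This is the Gaussian isoperimetric function [12]. It satisfies $I'=-\Phi^{-1}$ and $II''=-1$.

**Theorem 1.** *Suppose that Assumption 1 holds, and let $\sigma=\big(3/(2g(\nu))\big)^{3/2}$. Then*
$$\sup_{0<\rho<\theta}\left|\frac{J(\rho)-u_2}{\theta\sigma}-I(\rho/\theta)\right|\longrightarrow0.$$
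*If also $n/T_{\max}\to\infty$, then*
$$J_{\max}(n)=u_2+(1+o(1))\frac{\theta\sigma}{\sqrt{2\pi}}.$$
*The product $\sigma S(\nu)^{3/2}$ lies between two positive universal constants.*

The following heuristic explains the result. Take $u_2=0$, and suppose that the shorter incidents have produced a diagram $f$. A path saves $f(\rho)T$ by following a longer incident. To reach that incident, it pays $v^2/(2|f''|)$ per unit time for deviating by $v$ from the wave speed. By scaling, a sparse family of longer incidents therefore changes the diagram according to
$$\partial_gf=-f^{4/3}|f''|^{1/3}.\tag{2}$$
Since $II''=-1$, equation (2) has the solution $f=(3/(2g))^{3/2}I$. The proof justifies this step for barriers close to $I$, with errors that can be summed over arbitrarily many scales.

For the rest of this section, we subtract $u_2$ from all capacities and choose the unit of volume so that $\theta=1$. The cost (1) is then $\rho$ times the displacement, plus the *base cost* $\int U+\#\{\text{upstream steps}\}$.

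### 3.1 Preliminary estimates

In Lemmas 2–6, $\nu$ is any finite measure with compact support in $(0,\infty)$, and $|\nu|$ is its mass. A *window* is such a measure carried by $[L^-,L^+)$, where $L^\pm$ are powers of two. For a window, $|\nu|\le S(\nu)^{3/2}/(L^-)^2$.

Draw each incident as the segment $[s,s+T]\times\{x\}$. A *route* is a polygon along which time does not decrease. Each leg is either a *ride*, which lies in one incident, or a *move*. The *variation* of a route is its total spatial length. For a continuous concave $f\ge0$ on $[0,1]$, the *cost under $f$* of a route is the sum over its moves of
$$H_f(\tau,\xi)=\max_{0\le r\le1}\big(f(r)\tau-r\xi\big),$$
where $\tau$ is the duration of the move and $\xi$ is its displacement. With $\xi^-=\max(-\xi,0)$,
$$\xi^-\le H_f(\tau,\xi)\le\xi^-+\tau\max f.\tag{3}$$

Linear changes of coordinates give the following facts.

- Shears $x\mapsto x+zs$ preserve the law of the marked starting points. Define $Z_a(p,q)$ using chains from $p$ to $q$, with velocity measured relative to the segment $pq$. It has the law of $Z_a(t)$, where $t$ is the time from $p$ to $q$.
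- We have $g(a\nu)=a^{2/3}g(\nu)$ and $S(a\nu)=a^{2/3}S(\nu)$. Multiplying all durations by $a$ multiplies $g$ by $a^{4/3}$.
- Dividing positions and costs by $a$ turns the pair $(af,\nu)$ into $(f,a\nu)$.
- Dividing times, positions and costs by the same power of two preserves $S$ and $g$.

If a polygon $x$ passes through the vertices of a polygon $x_0$, then $\mathcal E(x)=\mathcal E(x_0)+\mathcal E(x-x_0)$. In particular, removing incidents from a chain does not raise its energy.

Let $N$ denote the size of a chain. For $\kappa,h>0$,
$$\mathsf E\sum_{\text{chains}}\kappa^Ne^{-h\mathcal E}\le2\exp\big(C(\kappa|\nu|)^{2/3}h^{-1/3}t\big).\tag{4}$$
To see this, fix the time gaps $\tau_0,\dots,\tau_N$. Integrating over positions gives $(2\pi/h)^{N/2}(\tau_0\cdots\tau_N/t)^{1/2}$. Since $\tau_N\le t$, the $N$-th term is at most $e^{\alpha t}(C\kappa|\nu|h^{-1/2}\alpha^{-3/2})^N$ for any $\alpha>0$. Choosing $\alpha$ to make the ratio $1/2$ proves (4). It follows that the maximum defining $Z_a$ is attained and that $g<\infty$.

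The next lemma is a greedy-path estimate of the kind studied in [6–9], and we claim no novelty for it. We use the inequality of Dorronsoro and Jones [13, 14]. For a Lipschitz map $\zeta:\mathbb R\to\mathbb R^2$ and a dyadic interval $Q$, let $w_Q$ be the uniform distance from $\zeta$ to the affine maps on the tripled interval $3Q$. Then $\sum_Qw_Q^2/|Q|\le C\int|\zeta'|^2$.

**Lemma 2.** *There is a universal $C$ with the following property. Fix $\delta\in(0,1]$. Almost surely, for all large $t$, the total duration $W$ of the incidents touched by any route of duration $t$ from the origin satisfies*
$$W\le\delta t+C\delta^{-1}S(\nu)^{3/2}\cdot\text{variation}.$$
*Suppose also that all durations are at least $4CS(\nu)^{3/2}/\delta$. Then twice this bound holds for the incidents met by a path from link 0, with the number of steps in place of the variation.*

*Proof.* We first show that, for large $n$, every planar curve $\zeta$ from the origin of length at most $n$ passes through starting points of total weight at most $C_0S^{3/4}n$. Parametrize $\zeta$ by arc length and extend it by constants.

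Consider an octave of intensity at most $\mu$, and a power of two $\ell$ such that $h:=1/(\mu\ell)\le\ell$. For $0\le i<n/\ell$, let $Q_i=[i\ell,(i+1)\ell]$ and $m_i=1+\lfloor w_{Q_i}/h\rfloor$. Encode $\zeta$ by the integers $m_i$ and the points $\zeta((i+1)\ell)$ rounded to $h\mathbb Z^2$. Second differences are at most $4w_{Q_i}$, so each sequence $(m_i)$ admits at most $\prod Cm_i^2$ codes. Each code confines $\zeta$ to a set of area at most $Ch\ell\sum m_i$.

By the Poisson tail bound, for a large $C'$, the probability that one of these sets contains more than $C'\sum m_i$ points is at most $2^{-n/\ell}$. By the Borel–Cantelli lemma, for large $n$ the number of points on any $\zeta$ is at most
$$C\Big(n/\ell+\mu^2\ell^3\sum_{|Q|=\ell}w_Q^2/\ell\Big).\tag{5}$$

Put $\tilde b_k=\max_ib_i2^{-|i-k|/2}$ and $\tilde S=\sum\tilde b_k\le CS$. For octave $k$, take $\mu_k=\tilde b_k^{3/2}4^{-k}$, and let $\ell_k$ be the least power of two that is at least $\tilde S^{1/4}2^k/\tilde b_k$. Then
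$$\mu_k\ell_k^2\ge1,\qquad\sum_k2^k/\ell_k\le\tilde S^{3/4},\qquad2^k\mu_k^2\ell_k^3\le8\tilde S^{3/4}.$$
Each value of $\ell_k$ occurs at most twice. Multiplying (5) by $2^{k+1}$ and summing over the finitely many occupied octaves proves the claim.

Given a route, add an excursion along each touched incident to its starting point and back. Apply the area-preserving map $(s,x)\mapsto(\alpha s,x/\alpha)$. The claim gives
$$W\le C_0S^{3/4}\big[\alpha(t+2W)+\text{variation}/\alpha\big].$$
The choice $\alpha=\delta/(4C_0S^{3/4})$ proves the first statement.

A path meeting $N$ incidents yields a route that touches them all, whose variation is at most the number of steps plus $2N$. Since $N$ is at most $W$ divided by the shortest duration, the second statement follows. ∎

We also use a concentration inequality [15]. Let $F$ be an increasing functional of a Poisson process $\omega$, with $\sum_{z\in\omega}(F(\omega)-F(\omega\setminus z))^2\le v$ almost surely. Then $\mathsf P(F>\mathsf EF+x)\le e^{-x^2/(2v)}$ for $x\ge0$.

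**Lemma 3.** *For each $\varepsilon\in(0,1)$ there is $K\ge1$ such that, whenever durations are at most $L$, $a\in[\frac12,2]$ and $t>0$,*
$$\mathsf EZ_a(t)\ge(1-\varepsilon)a^{4/3}gt-KL,\tag{6}$$
$$\mathsf Ee^{Z_a(t)/(KL)}\le Ke^{(1+\varepsilon)a^{4/3}gt/(KL)}.\tag{7}$$

*Proof.* For $i\ge1$, let $F_i$ be the maximum of $W-\mathcal E$ over chains with $W\le iL$. Deleting an incident affects $F_i$ only if it belongs to the optimal chain, and then by at most its duration. So the concentration inequality applies with $v=iL^2$. Also $Z_{1-\varepsilon}\le\max_i[F_i-\varepsilon(i-1)L]$. Summing exponential moments over $i$ gives
$$\mathsf Ee^{\varepsilon Z_{1-\varepsilon}(t)/L}\le K_\varepsilon e^{\varepsilon\mathsf EZ_1(t)/L}.\tag{8}$$
Since $\mathsf EZ_1(t)\le gt$, we obtain (7) by rescaling the weights, decreasing $\varepsilon$ and applying Jensen's inequality.

For (6) we use a block argument in the spirit of [16]. Take a polygon on $[0,nt]$ and round its values at multiples of $t$ to the grid of mesh $d=\sqrt{\varepsilon Lt}$. Suppose that the rounded increment over a block is $kd$, and let $y$ be the deviation from the line joining the rounded points. The energy in that block is at least $\mathcal E(y)+\varepsilon L(k^2/2-|k|)$. Extending $y$ linearly to zero over time $\varepsilon t$ on each side adds at most $L$ to its energy.

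The block therefore contributes at most $Y+L-\varepsilon L(k^2/2-|k|)$ to $(1-\varepsilon)W-\mathcal E$. Here $Y$ is the optimum on the extended interval using only incidents that start in the block. For fixed rounded values, these variables are independent and stochastically dominated by $Z_{1-\varepsilon}((1+2\varepsilon)t)$. Summing (8) over the rounded values gives
$$\mathsf Ee^{\varepsilon Z_{1-\varepsilon}(nt)/L}\le\big(K'_\varepsilon e^{\varepsilon\mathsf EZ_1((1+2\varepsilon)t)/L}\big)^n.$$
Jensen's inequality and $n\to\infty$ yield $(1-\varepsilon)^{4/3}gt\le\mathsf EZ_1((1+2\varepsilon)t)+K''_\varepsilon L$. Rescaling the weights and decreasing $\varepsilon$ gives (6). ∎

**Lemma 4.** *There are universal $c,C>0$ with $cS(\nu)\le g(\nu)\le CS(\nu)$. For each $\varepsilon>0$ there is $\Gamma$ such that any finitely many windows with $L_j^-\ge\Gamma L_{j-1}^+$ satisfy*
$$(1-\varepsilon)\sum_j g(\nu_j)\le g\Big(\sum_j\nu_j\Big)\le(1+\varepsilon)\sum_j g(\nu_j).\tag{9}$$

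*Proof.* It suffices to prove (9) with $O(\varepsilon)$ in place of a small $\varepsilon$. Take $K$ from Lemma 3, and let $Y_j(t)$ be $Z_1(t)$ for $\nu_1+\dots+\nu_j$. By the energy identity,
$$Y_j(t)=\max_{\nu_j\text{-chains}}\Big[W-\mathcal E+\sum_{i=0}^NY_{j-1}^{(i)}\Big],$$
where $Y_{j-1}^{(i)}$ is the optimum along the $i$-th leg. For a fixed chain, these variables are independent and have the laws of $Y_{j-1}(\tau_i)$.

*Lower bound in (9).* We claim that
$$\mathsf EY_j(t)\ge(1-\varepsilon)^{7/3}t\sum_{i\le j}g(\nu_i)-2KL_j^+.$$
For the induction step, use the $\nu_j$-chain that is optimal for $Z_{1-\varepsilon}$. When $\Gamma\ge2K/\varepsilon$, the unused weight $\varepsilon W$ pays the error $2KL_{j-1}^+$ on all legs but one. Then (6) gives the claim.

*Comparison with $S$.* By scaling and monotonicity, octave $k$ alone has $g\ge cb_k$. Keep every $m$-th octave, with a large universal $m$ and the best offset. The bound just proved gives $g\ge cS$.

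Conversely, scale to $S=1$. A chain has variation at most $\sqrt{2t\mathcal E}$, so Lemma 2 gives $Z_1(t)\le Ct$ for large $t$, almost surely. Since $Z_1(nt)$ dominates a sum of $n$ independent copies of $Z_1(t)$, we get $g\le C$.

*Upper bound in (9).* Put $a=1/(1-\varepsilon)$ and $h_j=1/(2KL_j^+)$. We claim that
$$\mathsf Ee^{h_jY_j(t)}\le2Ke^{h_jG_jt},\qquad G_j=\sum_{i\le j}\big[(1+\varepsilon)a^{4/3}g(\nu_i)+\varepsilon S(\nu_i)\big].$$
The case $j=1$ follows from (7). For the step, write $h=h_{j-1}$ and use $W-\mathcal E\le Z_a-\varepsilon\mathcal E$ for $\nu_j$-chains. Given the $\nu_j$-incidents, the conditional mean of $e^{hY_j}$ is at most
$$2Ke^{hG_{j-1}t}e^{hZ_a}\,\Xi,\qquad\Xi=\sum_{\nu_j\text{-chains}}(2K)^Ne^{-\varepsilon h\mathcal E}.$$
Since $hL_j^-\ge\Gamma/(2K)$, inequality (4) gives $\mathsf E\Xi\le2e^{\varepsilon hS(\nu_j)t}$ for large $\Gamma$.

Let $\vartheta=h_j/h\le\frac12$. The inequalities of Jensen and Cauchy–Schwarz give
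$$\mathsf Ee^{h_jY_j}\le(2K)^\vartheta e^{h_jG_{j-1}t}\big(\mathsf Ee^{2h_jZ_a}\big)^{1/2}(\mathsf E\Xi)^\vartheta\le2Ke^{h_jG_jt}.$$
Thus $g(\nu_1+\dots+\nu_j)\le G_j$. The bound $S\le Cg$ completes the proof. ∎

Our barriers are built from
$$I_w(r)=wI\big(\tfrac12+(r-\tfrac12)/w\big),\qquad|r-\tfrac12|\le w/2,$$
which also satisfies $I_wI_w''=-1$. Fix a small $\eta>0$. From now on, constants may depend on fixed parameters, but not on $\nu$ or $t$. Constants in $O(\varepsilon)$ are universal.

### 3.2 Necessary condition: Construction of a cheap path

**Proposition 1.** *Under Assumption 1, $\limsup J(\rho)/\sigma\le I(\rho)$ for each $\rho\in(0,1)$. If $n/T_{\max}\to\infty$, then $\limsup J_n/\sigma\le I(\frac12)$.*

In this subsection, $\psi$ is the restriction of $I_{1+\eta}$ to $[0,1]$. It is smooth and positive. The following lemma is one step of (2). It charges a toll for each move, which will pay for the errors made at shorter scales.

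**Lemma 5.** *For each $\varepsilon\in(0,1)$ there is $K$ such that, for every $m$, some $\beta_0>0$ has the following property. Let $\nu$ be a window with $L^+=2^mL^-$ and $0<S(\nu)\le\beta_0$, and put $\gamma=(1-\varepsilon)g(\nu)$. For all $t\ge0$ and $x\in\mathbb R$ there is a random route from $(0,0)$ to $(t,x)$ with*
$$\mathsf E\Big[\text{cost under }\psi+\frac{L^-}K\,\#\{\text{moves}\}\Big]\le H_{(1-\gamma)\psi}(t,x)+KL^+.$$

*Proof.* Scale to $L^+=1$, and put $a=1-\varepsilon/10$. By (6), we can fix $R$, independent of $m$, such that $\ell=R/g$ satisfies $\mathsf EZ_a(\ell)\ge(1-\varepsilon/2)R$. We also require $\varepsilon R\min\psi\ge4$. Below, $o(1)$ refers to $\beta_0\to0$ with $m$ fixed, and is uniform in $\nu$ and $r$.

Fix $r\in[0,1]$, and write $y=\psi(r)$ and $z=\psi'(r)$. Since $|\psi''(r)|=1/y$, as $\xi/\tau\to z$ we have
$$H_\psi(\tau,\xi)+r\xi\le y\tau+(1+o(1))\,y\,\frac{(\xi-z\tau)^2}{2\tau}.\tag{10}$$

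Take the optimal chain for $Z_a$ from $(0,0)$ to $(\ell,z\ell)$. It has $\mathcal E\le W\le Z_2$, and by (7) these variables have uniform exponential tails. Shear by $z$, multiply time by $g$ and multiply position by $\sqrt g$. Energy is unchanged, the time interval becomes $[0,R]$, and the intensity becomes at most $C4^m$.

Hence, outside an event of arbitrarily small probability, the rescaled chain lies in a fixed box, has boundedly many points, and has time gaps bounded below. In the original units, its legs have durations of order $1/g$ and slopes $z+O(\sqrt g)$.

In that case, move to each starting point in turn and ride the whole incident. Finish at $(\ell,x_\ell)$, where $x_\ell=(1-\gamma)z\ell$. The moves have total duration $\ell-W$, and they differ from the legs of the chain by $O(1)$ in each coordinate. By (10), the cost plus $rx_\ell$ is at most $y(\ell-W+\mathcal E)+o(1)$. For large $K$, the tolls are at most $(1-a)yW+1$.

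On the exceptional event, use a single move. Uniform integrability then bounds the expected cost, including tolls, by
$$y\ell-y\,\mathsf EZ_a(\ell)+2-rx_\ell\le(1-\gamma)y\ell-rx_\ell=H_{(1-\gamma)\psi}(\ell,x_\ell).$$

If $x=(1-\gamma)\psi'(r)t$ for some $r$, concatenate $\lfloor t/\ell\rfloor$ such routes and one last move. The last move adds an error of at most $R\max\psi+1$.

For any other $x$, the maximum defining $H_{(1-\gamma)\psi}(t,x)$ is attained at $r=0$ or $r=1$. Use the route for that $r$, followed by an instantaneous move. The function $H_{(1-\gamma)\psi}$ is additive over this decomposition. ∎

*Proof of Proposition 1.* Fix a small $\varepsilon$, and take $K$ from Lemma 5 and $\Gamma$ from Lemma 4. Choose $m_0$ with $2^{m_0}\ge\max(\Gamma,2K^2)$, and then $m\ge m_0/\varepsilon^2$. Delete $m_0$ consecutive octaves out of every $m+m_0$, with the offset that deletes the least severity. Also delete a fixed number of the lowest windows, specified below. Let $\nu_1,\dots,\nu_p$ be the remaining nonzero windows.

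Splitting the energy of a chain between two families gives
$$g(\nu'+\nu'')\le(1-\varepsilon)^{-1/3}g(\nu')+\varepsilon^{-1/3}g(\nu'').$$
The deleted severity is at most $\varepsilon^2S+O(1)$. Hence, by Lemma 4, $\sum g(\nu_j)\ge(1-O(\varepsilon))g(\nu)$ for large $S$.

Define $\sigma_0=\Delta/\min\psi$ and
$$\sigma_j=\sigma_{j-1}\big(1-(1-\varepsilon)\sigma_{j-1}^{2/3}g(\nu_j)\big).$$
Whenever $\sigma_{j-1}^{2/3}S(\nu_j)>\beta_0$, we first thin $\nu_j$ to obtain equality. Each such step lowers $\sigma_j$ by a fixed factor, and $S(\nu_j)\le mA^{2/3}$. So thinning occurs boundedly often and removes only $O(1)$ from $\sum g(\nu_j)$. We take $\beta_0$ small enough that $\sigma_j\ge\sigma_{j-1}/2$. Since $(1-\gamma)^{-2/3}\ge1+2\gamma/3$,
$$\sigma_p^{-2/3}\ge\tfrac23(1-O(\varepsilon))g(\nu).\tag{11}$$

Consider two deterministic points with difference $(t,x)$. Let $c_j$ be the least base cost of a path between their links when only windows $1,\dots,j$ are present. We claim that
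$$\mathsf Ec_j\le H_{\sigma_j\psi}(t,x)+K_j,\qquad K_0=1,\quad K_j=2K\sigma_jL_j^+.\tag{12}$$
For $j=0$, this holds because $c_0\le\Delta t+x^-+1$.

For the step, take the route of Lemma 5, rescaled to the pair $(\sigma_{j-1}\psi,\nu_j)$. Replace each move by an optimal path for the lower windows, which are independent of the route. Each replacement has expected error at most $K_{j-1}$. This is covered by the toll $\sigma_{j-1}L_j^-/K$: for $j\ge2$ by the choice of $m_0$, and for $j=1$ by deleting enough low windows. Rides cost nothing, so (12) follows.

Restoring the deleted incidents only lowers costs. Taking $x=\sigma_p\psi'(\rho)t$ and $t\to\infty$ gives $J(\rho)\le\sigma_p\psi(\rho)$. Taking $x=0$ and $t=(n-1)/(2\Delta)$ in Lemma 1 gives
$$J_n\le\sigma_p\big[\psi(\tfrac12)+O(T_{\max}/n)\big].$$
Now use (11), and let $\varepsilon$ and then $\eta$ tend to zero. ∎

### 3.3 Sufficient condition: Straightening an arbitrary path

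**Proposition 2.** *Under Assumption 1, $\liminf J(\rho)/\sigma\ge I(\rho)$ for each $\rho\in(0,1)$.*

Extend $I_{1-\eta}$ by zero to $[0,1]$, and let $\psi$ now denote its least concave majorant. Then $\psi=I_{1-\eta}$ on an interval $[r_0,1-r_0]$. Outside this interval $\psi$ is linear, and $\psi(0)=\psi(1)=0$. Since $I'(0+)=\infty$, the interval lies in the interior of the support of $I_{1-\eta}$. Also $\psi\le1$.

We remove the rides of a route one window at a time. The estimate has to hold for all routes simultaneously, because an optimal path depends on every window.

**Lemma 6.** *Fix $\varepsilon\in(0,1)$ and $V<\infty$. Let $\beta>0$ be sufficiently small, and write $\Lambda=\log(1/\beta)$. Let $\nu$ be a window of at most $\Lambda^{3/4}$ octaves with $S(\nu)\le\beta$, and put $\gamma=(1+\varepsilon)g(\nu)$. Almost surely, the following holds for all large $t$.*

*Take any route from the origin of duration $t$ and variation at most $Vt$. Besides riding $\nu$-incidents, it may have $m$ rides on other incidents. Then there is a route with the same endpoints, no larger variation, and only those $m$ rides. Its cost under $(1-\gamma)\psi$ exceeds the original cost under $\psi$ by at most*
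$$\beta^{1.005}t+(m+1)L^+\Lambda^3.$$

*Proof.* Scale to $L^+=1$, so that $|\nu|\le\beta^{1.49}$. Put $\ell=\beta^{-1.01}$, $a=(1+\varepsilon)^{1/3}$ and $z_0=\psi'(r_0)$.

*Step 1: Good squares.* Tile the plane by squares of side $\ell$. For each square, let $\mathcal N$ be its concentric enlargement by a large constant factor. A *strip* is a set $\{(s,x):|x-x_0-zs|\le3\beta^{-0.55}\}$ with $|z|\le z_0$. Call the square *good* if the starting points in $\mathcal N$ have three properties:

1. Every strip contains at most $\beta^{-0.08}$ of them.
2. In every strip, at most $\Lambda$ of them are within time $\beta^{-0.75}$ of another point of that strip.
3. For all $p,q\in\mathbb Z^2\cap\mathcal N$ at time difference $\tau>0$, the value $Z_a(p,q)$ computed from these points is at most $\gamma\tau+\Lambda^2$.

Within $\mathcal N$, every strip lies in one of $\beta^{-C}$ fixed strips of twice the width. Such a strip contains on average $O(\beta^{-0.07})$ points and $O(\beta^{0.12})$ close pairs. Failure of property 2 requires $\Lambda/3$ disjoint close pairs, which has probability at most $(C\beta^{0.12})^{\Lambda/3}$ per strip. The Poisson tail bound handles property 1, and (7) handles property 3. Thus a square is bad with probability at most $\beta^{10}$.

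Group the squares into large squares of side $\lceil\beta^{-3}\rceil\ell$. The route lies in a connected set of $n'=\lceil C\beta^3t/\ell\rceil$ large squares containing the origin. There are at most $C^{n'}$ such sets, and each contains on average at most $n'$ bad squares. Goodness has a bounded range of dependence, so the squares split into boundedly many independent families. By Chernoff's bound and the Borel–Cantelli lemma, for large $t$ every admissible route meets at most $Cn'$ bad squares.

*Step 2: One piece.* Cut the route at its $m$ other rides and at the times that are multiples of $\ell$. Consider a remaining piece from $p$ to $q=p+(\tau,x)$ that starts in a good square. We claim that
$$\text{cost under }\psi+rx\ge(1-\gamma)\psi(r)\tau-C\Lambda^2\qquad(0\le r\le1).\tag{13}$$
For $r=0,1$, this follows from (3). By linearity, it remains to treat $r\in[r_0,1-r_0]$.

Write $y=\psi(r)$ and $z=\psi'(r)$. We may assume that the left side of (13) is less than $y\tau$. By (3), the piece then has variation at most $\ell/r_0$, so it stays well inside $\mathcal N$.

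For a move $(\tau',\xi)$, put $\hat\xi=\xi-z\tau'$. Evaluate the maximum defining $H_\psi$ at $r-ye$, and use $\psi\ge I_{1-\eta}$ and $I_{1-\eta}''(r)=-1/y$. For a small fixed $\delta>0$, this gives
$$H_\psi(\tau',\xi)+r\xi\ge y(\tau'+h),\qquad h=\max_{|e|\le\delta}\big(e\hat\xi-ae^2\tau'/2\big).$$
Let $W$ be the time spent riding. The left side of (13) is at least $y(\tau-W+\sum h)$. In particular, $\sum h<W$.

Let $D$ be the greatest spatial distance of the piece from the line of slope $z$ through $p$. Use $e=\pm\beta^{0.46}$ up to the farthest point, and $e=0$ afterwards. Together with property 1, this gives
$$\beta^{0.46}(D-z_0W)-\beta^{-0.09}\le\sum h<W\le C(1+\beta^{0.55}D)\beta^{-0.08}.$$
Hence $D\le2\beta^{-0.55}$. All ridden incidents therefore start in a single strip, and there are at most $\beta^{-0.08}$ of them.

Discard those that start within time $\beta^{-0.75}$ of another, or of $p$ or $q$. By property 2, at most $\Lambda+4$ are discarded. If none remain, then $W\le\Lambda+4$ and (13) follows.

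Otherwise the rest form a chain between the integer points $p',q'$ nearest to $p,q$. Its legs $(\tau_i,\xi_i)$ satisfy $|\hat\xi_i|/\tau_i\le C\beta^{0.2}$. The piece passes within $O(1)$ of the vertices of this chain, in order. On the moves corresponding to leg $i$, take $e=\hat\xi_i/(a\tau_i)$. The rides and the $O(1)$ offsets cause a total error of at most $C\beta^{0.2}\beta^{-0.08}\le1$. Therefore
$$\sum h\ge\frac1a\sum_i\frac{\hat\xi_i^2}{2\tau_i}-1.$$
Energy relative to slope $z$ is at least energy relative to the chord $p'q'$. By property 3,
$$W-\sum h\le Z_a(p',q')+\Lambda+5\le\gamma\tau+C\Lambda^2.$$
This proves (13).

*Step 3: Straightening.* Replace each piece by a single move. Maximizing over $r$ in (13) shows that a piece starting in a good square contributes an error of at most $C\Lambda^2$. There are at most $m+2+t/\ell$ pieces.

By (3), any other piece contributes at most its duration. By Step 1, these durations total at most $C\beta^3t$. Adding the errors proves the lemma. ∎

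*Proof of Proposition 2.* Write $S=S(\nu)$, and fix a small $\varepsilon$ and a large $R$. Here $o(1)$ refers to $S\to\infty$. For each $\nu$, statements about paths hold almost surely for all large $t$.

*Step 1: Choice of windows.* Put
$$B_k=S^{-1}\sum_ib_i(1+|i-k|)^{-2}.$$
Then $B_k\ge b_k/S$, $\sum B_k\le3$, $\max B_k\to0$, and $B_{k'}\le(1+|k-k'|)^2B_k$.

Let $k_1=\lceil2\log_2S\rceil$, and define
$$n_j=\big\lceil(\log(1/B_{k_j}))^{1/3}\big\rceil,\qquad k_{j+1}=k_j+n_j^2.$$
Uniformly in $j$, we have $n_j\to\infty$ and $n_{j+1}/n_j\to1$. Split the octaves in $[k_j,k_{j+1})$ into $n_j$ runs of length $n_j$, and call a run of least severity the $j$-th *gap*. The gaps have total severity $o(S)$.

Let $\nu_j$ be the window between gaps $j-1$ and $j$, with $\nu_1$ starting at octave $k_1$. It has at most $3n_j^2$ octaves, and $S(\nu_j)\le Cn_j^6B_{k_j}S$. With $\beta_j=n_j^7B_{k_j}$ and $\Lambda_j=\log(1/\beta_j)$, for large $S$ we have
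$$R^{2/3}S(\nu_j)/S\le\beta_j,\qquad3n_j^2\le\Lambda_j^{3/4},\tag{14}$$
$$\sum_j\beta_j^{1.005}=o(1),\qquad\sup_j2^{-n_j}\Lambda_j^3=o(1).\tag{15}$$

*Step 2: From a path to a route.* Lower the undisrupted capacity from $\Delta$ to $u=RS^{-3/2}$, which can only lower $M(t)$. Take a path whose cost is within 1 of the new infimum. It has at most $CS^{-3/2}t$ steps. We may assume that it never leaves a link and returns to it during a single incident on that link, since staying is cheaper.

Apply Lemma 2 to three families of incidents.

- Durations in $[S,2^{k_1})$ have severity $O(\log S)$. The path spends time $o(1)t$ under these incidents.
- The gaps have severity $o(S)$ and durations at least $S^2$. The path spends time $o(1)t$ under these as well.
- The window incidents met by the path have total duration at most $Ct$. There are therefore at most $Ct/S^2$ of them.

It remains to treat durations below $S$. A link is free of these incidents with a probability $p_0\ge e^{-2A}$. Let $E$ be the set of times at which the path is not under a window incident. The path and $E$ are described by at most $CS^{-3/2}t$ steps and switching times. Rounding these times to integers changes occupation times by $o(1)t$ and leaves at most $\exp(CtS^{-3/2}\log S)$ descriptions.

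For a fixed description, the time in $E$ that is free of short incidents has mean $p_0|E|$. The short incidents starting in one time slab of length $S$ affect it by at most $2S$. By McDiarmid's inequality, a deviation of $S^{-1/8}t$ has probability at most $2\exp(-ctS^{-5/4})$. A union bound shows that the capacity integral along the path is at least $up_0|E|-o(u)t$.

Now form a route that follows the path during $E$ and rides window incidents otherwise, each at most once. Reaching their exact positions adds variation at most $Ct/S^2=o(u)t$. Put $\sigma_0=up_0$, and let $x$ be the displacement of the route. Then
$$\text{cost under }\sigma_0\psi+\rho x\le M(t)+o(u)t.\tag{16}$$

*Step 3: Removal of the windows.* Let $\nu_p$ be the last nonzero window, and define
$$\sigma_j=\sigma_{j-1}\big(1-(1+\varepsilon)\sigma_{j-1}^{2/3}g(\nu_j)\big).$$
The relative decrements tend to zero uniformly. Hence, by Lemma 4,
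$$\sigma_p^{-2/3}\le(Rp_0)^{-2/3}S+\tfrac23(1+O(\varepsilon))g(\nu).\tag{17}$$
In particular, $\sigma_j\ge cS^{-3/2}$ for $j\le p$. After positions are divided by $\sigma_{j-1}$, the route thus has variation at most $Vt$ for a fixed $V$.

By (14), we can apply Lemma 6 successively to $\sigma_{j-1}\nu_j$, with parameter $\beta_j$, for $j=1,\dots,p$. Let $m_j$ be the number of rides in windows above $j$. The total error is at most
$$\sigma_0\sum_{j\le p}\big[\beta_j^{1.005}t+(m_j+1)L_j^+\Lambda_j^3\big].\tag{18}$$

Consider a ridden incident of duration $T$. For the windows $j$ below it, the numbers $2^{n_j}L_j^+$ are distinct powers of two not exceeding $T$. By (15), this incident contributes $o(1)T$ to $\sum m_jL_j^+\Lambda_j^3$. The ridden incidents have total duration at most $Ct$. Therefore (18) is $o(u)t$ plus a term independent of $t$.

The final route has no rides, so its cost under $\sigma_p\psi$, plus $\rho x$, is at least $\sigma_p\psi(\rho)t$. By (16) and Fatou's lemma,
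$$J(\rho)\ge\sigma_p\psi(\rho)-o(S^{-3/2}).$$
Now use (17), and let $R\to\infty$, $\varepsilon\to0$ and $\eta\to0$. ∎

*Proof of Theorem 1.* Propositions 1 and 2 give pointwise convergence. The functions $J/\sigma$ are nonnegative and monotone on each half of $(0,1)$. Their limit $I$ is continuous and vanishes at the endpoints, so the convergence is uniform.

The throughput formula follows from Lemma 1, the two propositions and $I(\frac12)=1/\sqrt{2\pi}$. The last statement follows from Lemma 4. ∎

## 4. Throughput analysis

We return to the original units. Sections 4.1 and 4.2 concern the regime of Assumption 1, and $X=J(\theta/2)-u_2$ denotes the excess throughput.

### 4.1 Capacity and buffer size

To leading order, $X$ is proportional to $\theta$ and does not depend on $u_1$. Adding storage therefore helps in this regime, while raising the undisrupted capacity does not.

Convergence of concave functions to a differentiable limit implies convergence of their one-sided derivatives. Thus, for each $\rho\in(0,\theta)$, the wave speed satisfies
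$$J'(\rho\pm)/\sigma\longrightarrow-\Phi^{-1}(\rho/\theta).$$

### 4.2 Frequency and duration of disruptions

By the scaling of $g$, multiplying the incident rate by a fixed $a$ divides $X$ by $a$ to leading order. Multiplying all durations by a fixed $a\ge1$ divides it by $a^2$. Making incidents $a$ times longer and $a$ times rarer thus costs a factor $a$. This quantifies, for long lines, the comparison made numerically in [1].

Now combine two families that each satisfy Assumption 1 and separately give excess throughputs $X_1$ and $X_2$. Suppose that the ratio of the shortest duration in the second to the longest in the first tends to infinity. By (9),
$$X^{-2/3}\sim X_1^{-2/3}+X_2^{-2/3}.$$
Adding a second family with the same law halves $X$. Adding an equally harmful family on separate time scales divides $X$ by $2^{3/2}$.

### 4.3 Length of the line

**Corollary 1.** *Let incidents occur at rate $\lambda$ on each link, with $\mathsf P(T>t)=t^{-2}$ for $t\ge1$. There is a universal $\gamma_*\in(0,\infty)$ such that, as $n\to\infty$, the saturation throughput satisfies*
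$$J_n-u_2\sim\frac{\theta}{\lambda\sqrt{2\pi}}\left(\frac3{2\gamma_*\log n}\right)^{3/2}.$$

*Proof.* Let $g_m$ be the value of $g$ for the measure $2T^{-3}dT$ on $[1,2^m)$. By scaling, any $m$ consecutive octaves of this density have the same value. Packing such windows with fixed gaps and applying (9) gives
$$\liminf_{k\to\infty}\frac{g_k}k\ge\frac{(1-\varepsilon)g_m}{m+\lceil\log_2\Gamma\rceil}\qquad\text{for every }m.$$
Hence $g_m/m$ converges, and the limit is positive and finite by Lemma 4. The restriction $\nu_L$ of the incident measure to $[1,L)$ therefore has $g(\nu_L)\sim\gamma_*\lambda^{2/3}\log L$. It satisfies Assumption 1 as $L\to\infty$.

For the upper bound, delete the incidents longer than $L=n/\log n$ and apply Theorem 1.

For the lower bound, take $L=n\log^2n$. Deleting the longer incidents raises $J_n$ by at most
$$\Delta n\int_L^\infty T\,d\nu=O(\log^{-2}n).$$
Lemma 1 and Theorem 1 bound the throughput of the truncated line from below. In both cases $\log L\sim\log n$. ∎

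## 5. Further discussion

### 5.1 Relation to curvature flow

Without the factor $f^{4/3}$, equation (2) is the affine curve-shortening flow [17]. A flow of that type also governs the convex hull peeling of random points [18]. The extra factor appears here because an incident blocks only the flow that the shorter incidents have left. It is this factor that selects the Gaussian profile. We have proved the long-time limit suggested by (2), but not convergence to its solutions at finite severity.

### 5.2 Scope

Theorem 1 requires identical, independent links and diverging severity. It gives no formula for a fixed single-scale law, such as the two-state Markov capacity of [1]. We have no rate of convergence and no closed form for $\gamma_*$. Severity grows at most logarithmically in $T_{\max}$, so accuracy over a practical range of durations would have to be assessed separately.

## 6. Concluding remarks

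We have determined the flow–density relation of a long fluid line with spillback when disruptions act on many time scales, each of bounded severity. In this regime the incident law matters to leading order only through the number $g(\nu)$, and the normalized diagram converges to $\varphi\circ\Phi^{-1}$. For sufficiently long lines, the necessary and sufficient stability conditions have the same leading term.
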